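# A universal $n^{-1/4}$ barrier in black-box sensitivity analysis for observational studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Root-$n$ inference in sensitivity analysis usually requires nuisance estimates with errors $o(n^{-1/4})$. We ask whether a different sensitivity model, or a looser bound, could require less when the covariates are atomless and the estimates are black boxes. We consider every lower bound on the average treatment effect (ATE) that allows for unconfoundedness and improves on Manski's bound somewhere.

If both nuisance errors can be as large as $\delta$, then at some distribution every uniformly valid confidence limit falls short of the bound by order $\delta^2$, at every sample size. If the bound is continuous and $n^{1/4}\delta_n\to\infty$, every estimator fails to be root-$n$ consistent at some fixed distribution. Among continuous bounds that are invariant to relabelling the covariates, and under a fourth moment condition, some bound is uniformly root-$n$ estimable with propensity error $n^{-a}$ and outcome error $n^{-b}$ if and only if $a\ge1/4$ or $a+b\ge1/2$. Finally, for bounded outcomes, densities bounded above and below, and $L^2$ errors, we identify the tightest bound whose shortfall is at most $\kappa\delta^2$ for every $\delta$. It is the lower semicontinuous Lagrangian value of an $L^2$-type sensitivity analysis.

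## 1 Introduction

A sensitivity analysis replaces the unconfoundedness assumption with a weaker one and reports bounds on a causal effect. The bounds depend on the propensity score and on the conditional outcome distribution, and both must be estimated. Zhang and Zhao [2022] constructed one-step estimators for the $L^\infty$-model of Tan [2006] and for a new $L^2$-model. Their root-$n$ guarantees assume nuisance errors $o_P(n^{-1/4})$. They point out that this is hard to achieve in high dimensions, and propose simplifying the nuisance problem as future work.

There are reasons to be hopeful. Unlike a point-identified effect, a sensitivity bound is something the analyst designs. One may change how confounding is measured, or give up sharpness. Estimation error in the conservative direction is also harmless for validity, a fact used by Dorn and Guo [2023], Dorn et al. [2021] and Jin et al. [2022]. At one extreme, the assumption-free bounds of Manski [1990] are estimated by sample means and need no nuisance estimates. One might expect intermediate analyses, tighter than Manski's, that need only a rate such as $n^{-1/6}$.

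Existing lower bounds do not exclude this. Balakrishnan et al. [2023] introduced the structure-agnostic framework, in which the statistician knows only the accuracy of the nuisance estimates. In it, Jin and Syrgkanis [2024, 2025] proved that first-order debiasing is optimal for the ATE and for many linear functionals of generalized regressions. Gu et al. [2026] and Hu and Simchi-Levi [2026] obtained sharp rates in a refinement that separates approximation error from stochastic error. These are minimax results for targets of a specified form. They leave open the possibility of choosing an easier target.

This article proves lower bounds that hold for all choices of the target. Section 2 defines the class of sensitivity bounds. We assume no optimization program, sharpness or differentiability.

Section 3 shows that the intermediate analyses do not exist. A bound that improves on Manski's at even one distribution incurs a loss of order $\delta^2$ from nuisance errors $\delta$. For continuous bounds, the failure occurs at a fixed distribution, so it also rules out pointwise guarantees of the kind given by Zhang and Zhao. We then let the two nuisance rates differ and find the exact region in which some continuous, invariant bound is root-$n$ estimable. The region is asymmetric: an $n^{-1/4}$ propensity score can suffice alone, but an $n^{-1/4}$ outcome model cannot.

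Section 4 gives the exact trade-off between tightness and tolerance of $L^2$ nuisance error, for bounded outcomes and densities. All proofs are in the appendices.

### 1.1 Preliminary: model & notation

We observe i.i.d. copies $O_{1:n}$ of $O=(X,Z,Y)$ with $Z\in\{0,1\}$. The law $P_X$ of $X$ is fixed, known and atomless, on a compact set $\mathcal X\subset\mathbb R^d$. Fix a $\sigma$-finite measure $\nu$ on $\mathbb R$ whose support $\mathcal Y$ has at least two points. Lebesgue measure gives the setting of Zhang and Zhao, and counting measure on $\{0,1\}$ gives binary outcomes. Put $y_{\min}=\inf\mathcal Y$ and $y_{\max}=\sup\mathcal Y$.

**Assumption 1.** The propensity score satisfies $\rho\le e(x)\le1-\rho$ for some $\rho>0$, which may depend on the law. Given $X=x$ and $Z=z$, the outcome has a positive $\nu$-density $p_z(\cdot\mid x)$. Also $\mathbb E Y^2<\infty$.

Let $\mathcal P$ be the set of such laws. Write $e_1=e$, $e_0=1-e$ and
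$$q_x(z,y)=e_z(x)\,p_z(y\mid x).$$
Integrals of functions of $(z,y)$ include the sum over $z$. Let $\mu_z(x)$ be the mean of $p_z(\cdot\mid x)$, and write $m(q_x)=\mu_1(x)-\mu_0(x)$. For $P\in\mathcal P$ and $B>1$, define
$$\mathcal P(P,B)=\{P'\in\mathcal P:\ B^{-1}\le q'/q\le B\}.$$
These laws share an overlap constant and have tails comparable to those of $P$.

Nuisance estimates $(\hat e,\hat p_0,\hat p_1)$ define a law $\hat P\in\mathcal P$. We treat it as fixed, as one does after conditioning on a training sample. We say that $\hat P$ is **$(\delta,\varepsilon)$-accurate** for $P$ if
$$|\hat e-e|\le\delta\qquad\text{and}\qquad|\hat p_z/p_z-1|\le\varepsilon\quad(z=0,1)$$
everywhere. Using this strong notion of accuracy makes our lower bounds stronger.

An estimator $T_n(O_{1:n};\hat P)$ is any function that is measurable in the data. It may compute quantiles or truncated moments from $\hat P$, fit further models, and use $\delta$ and $\varepsilon$.

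## 2 Sensitivity bounds

Under unconfoundedness the ATE equals
$$\tau(P)=\mathbb E[m(q_X)].$$
With no assumption on confounding, its lower bound is [Manski, 1990]
$$M(P)=\mathbb E[Z(Y-y_{\max})+(1-Z)(y_{\min}-Y)],$$
which is $-\infty$ if $\mathcal Y$ is unbounded.

**Definition 1.** A **sensitivity bound** is any map $\theta:\mathcal P\to\mathbb R$ with $\theta\le\tau$. It is

- **informative** if $\theta(P)>M(P)$ for at least one $P$;
- **continuous** if it is continuous in total variation on every $\mathcal P(P,B)$;
- **invariant** if it depends on $P$ only through the distribution of the random density $q_X$.

The inequality $\theta\le\tau$ holds for every valid lower bound, sharp or not, in every model that always allows for no unmeasured confounding. Upper bounds are treated by changing the sign of $Y$. When $\mathcal Y$ is unbounded, every sensitivity bound is informative.

The last two properties are mild. A bound of the form $\mathbb E[F(q_X)]$ is invariant. It is continuous if $F$ is continuous under dominated convergence of densities and grows at most linearly in the conditional second moments. The ATE bounds formed from the $L^\infty$-analysis and the Lagrangian $L^2$-analysis of Zhang and Zhao are of this type.

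## 3 Limits of statistical inference

### 3.1 Lower bound: a common nuisance rate

Our first result needs no regularity of $\theta$. It concerns one-sided confidence limits, so it allows for the benefit of erring conservatively.

**Theorem 1.** Let $\theta$ be a sensitivity bound with $\theta(P)>M(P)$, and let $\alpha\in(0,1)$. There are $B>1$ and $c>0$ such that, for every $\delta\in(0,1]$, some $\hat P\in\mathcal P(P,B)$ has the following property. For any $n$, suppose that a statistic $L$ satisfies
$$P'^n\{L\le\theta(P')\}\ge1-\alpha$$
for all $P'\in\mathcal P(P,B)$ for which $\hat P$ is $(\delta,\delta)$-accurate. Then
$$\hat P^n\{L<\theta(\hat P)-c\delta^2\}\ge1-\alpha .$$

Thus $c\delta^2$ is lost even when the nuisance estimates happen to be exact. The constant $B$ does not depend on $\delta$ or $n$, so the loss is not caused by deteriorating overlap or tails.

The difficult law in Theorem 1 changes with $\delta$. For continuous bounds, one law defeats a given estimator along a subsequence of sample sizes.

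**Theorem 2.** In the setting of Theorem 1, suppose also that $\theta$ is continuous. Let $\delta_n\in(0,1]$ and $0\le r_n=o(\delta_n^2)$. For any estimators $T_n$, there are a fixed $P^*\in\mathcal P(P,B)$ and estimates $\hat P_n$ that are $(\delta_n,\delta_n)$-accurate for $P^*$, such that
$$\limsup_{n\to\infty}\ P^{*n}\big\{|T_n(O_{1:n};\hat P_n)-\theta(P^*)|>r_n\big\}=1 .$$

**Corollary 1.** Let $\nu$ be Lebesgue measure on $\mathbb R$ and let $\theta$ be any continuous sensitivity bound. Suppose $\delta_n\le1$ and $n^{1/4}\delta_n\to\infty$. For any estimators $T_n$, there are a fixed law $P^*\in\mathcal P$ and continuous nuisance estimates with
$$\|\hat e-e\|_\infty\le\delta_n,\qquad\|\hat p_z-p_z\|_\infty\le\delta_n,$$
for which $\sqrt n\{T_n-\theta(P^*)\}$ is not bounded in probability.

The exponent $1/4$ in Assumption 3 of Zhang and Zhao therefore cannot be lowered for both nuisance functions together. This remains true if their estimator, their sensitivity model and their sharp bound are all replaced.

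Continuity cannot be dropped from Theorem 2. For bounded outcomes, let $\theta=M$ except at one law $P_0$, where $\theta=\tau$. Report $\tau(P_0)$ when $\hat P_n$ is accurate for $P_0$, and the sample version of $M$ otherwise. If $\delta_n\to0$, this is root-$n$ consistent at every fixed law.

The idea behind both theorems is that a confounder can be encoded in fine oscillations of $q_x$ in $x$, which a given statistic cannot detect. Once enough confounding has been encoded, $\tau$ is close to Manski's bound. Since $\theta\le\tau$, the bound must have fallen. The encoding takes $O(\delta^{-2})$ nearly orthogonal steps of size $\delta$, so some step costs order $\delta^2$.

### 3.2 Lower bound: separate nuisance rates

If one nuisance function is estimated better than the other, the choice of bound does matter.

**Theorem 3.** Let $\theta$ be a continuous, invariant sensitivity bound with $\theta(P)>M(P)$. There are $B>1$, $c>0$ and a law $\tilde P$, with the same distribution of $q_X$ as $P$, such that the following holds. For all $\delta,\varepsilon\in(0,1]$ there is $\hat P\in\mathcal P(\tilde P,B)$ for which, for every $n$ and every $T_n$,
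$$\sup_{P'}\ P'^n\big\{|T_n(O_{1:n};\hat P)-\theta(P')|\ge c\,\delta\min(\delta,\varepsilon)\big\}\ge\tfrac12 .$$
The supremum is over the $P'\in\mathcal P(\tilde P,B)$ for which $\hat P$ is $(\delta,\varepsilon)$-accurate.

When $\varepsilon\ll\delta$, the argument of Section 3.1 gives only $\varepsilon^2$. To reach $\delta\varepsilon$, we build a chain of strata with slowly varying outcome laws. We then move units along it by repeatedly merging and splitting neighbouring strata.

Both branches of the rate are attained. For $\lambda>0$ and $g(e)=(1-2e)^2/\{e(1-e)\}$, put
$$\theta_\lambda(P)=2\,\mathbb E[(2Z-1)Y]-\frac\lambda2\,\mathbb E Y^2-\frac1{2\lambda}\,\mathbb E[g(e(X))].$$

**Proposition 1.** The maps $\tau$ and $\theta_\lambda$, for small $\lambda$, are informative, continuous and invariant sensitivity bounds. Suppose $\mathbb E_PY^4<\infty$. Uniformly over true laws and $(\delta,\varepsilon)$-accurate estimates in $\mathcal P(P,B)$, one can estimate $\tau$ with root mean squared error $O(\delta\varepsilon+n^{-1/2})$, and $\theta_\lambda$ with root mean squared error $O(\delta^2+n^{-1/2})$.

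The statement about $\tau$ is the standard property of the estimator of Robins et al. [1994].

Call $\theta$ *root-$n$ estimable at rates $(a,b)$* if some estimator has error $O_P(n^{-1/2})$ uniformly in the sense of Proposition 1, for every such $P$ and $B$, when $\delta=n^{-a}$ and $\varepsilon=n^{-b}$.

**Corollary 2.** Let $a,b\ge0$. An informative, continuous and invariant sensitivity bound that is root-$n$ estimable at rates $(a,b)$ exists if and only if
$$a\ge\tfrac14\qquad\text{or}\qquad a+b\ge\tfrac12 .$$

### 3.3 Comparison: a given functional vs. an arbitrary bound

For $\theta=\tau$ and $\varepsilon\le\delta$, Theorem 3 gives the product rate of Jin and Syrgkanis [2024]. Their lower bound holds around every suitably regular $\hat P$. Ours holds around some $\hat P$, which is unavoidable in this generality because $\theta$ may coincide with Manski's bound elsewhere. Their argument uses the second derivatives of the target. Here there may be no derivatives, and the inequality $\theta\le\tau$ takes their place.

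Several ingredients have earlier sources. Undetectable oscillations, and impossibility at a fixed law, appear in Ritov and Bickel [1990]; see also Robins and Ritov [1997]. The link between one-sided inference and semicontinuity is due to Donoho [1988]. Counting weakly small steps in a bounded set is the idea behind the index of Szlenk [1968].

## 4 Optimal trade-off: an $L^2$-analysis

We now ask which bound is tightest among those that lose at most $\kappa\delta^2$. In this section $\mathcal Y$ is bounded, $\nu$ is finite and $\alpha\in(0,1/2)$. Let $\mathcal P_b$ consist of the laws whose $q$ is bounded above and away from zero. We measure both nuisance errors together by
$$\|P-P'\|^2=\mathbb E|q_X-q'_X|^2,\qquad\text{where }|f|^2=\int f^2\,d\nu .$$

**Definition 2.** The **shortfall** $R_\delta(\theta,\hat P)$ is the infimum of the $r\ge0$ for which there are a sample size $n$ and a statistic $L$ such that

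- $P^n\{L\le\theta(P)\}\ge1-\alpha$ for all $P\in\mathcal P_b$ with $\|P-\hat P\|\le\delta$;
- $\hat P^n\{L\ge\theta(\hat P)-r\}\ge1/2$.

This is the part of the margin of error that more data cannot remove.

A finite-valued confounder $U$ for $P\in\mathcal P_b$ is a decomposition $q_x=\sum_i\pi^i(x)q^i_x$, where the $\pi^i(x)$ are probabilities and each $q^i$ defines a law in $\mathcal P_b$. If treatment is unconfounded given $(X,U)$, the ATE and the average strength of $U$ are
$$\tau^U=\mathbb E\sum_i\pi^i(X)\,m(q^i_X),\qquad \varsigma(U)=\mathbb E\sum_i\pi^i(X)\,|q^i_X-q_X|^2 .$$
For $\kappa\ge0$, define the Lagrangian value and its lower semicontinuous version by
$$V^\circ_\kappa(P)=\inf_U\{\tau^U+\kappa\,\varsigma(U)\},\qquad V_\kappa(P)=\lim_{\zeta\downarrow0}\ \inf_{P'\in\mathcal P_b:\ \|P'-P\|\le\zeta}V^\circ_\kappa(P').$$
This has the form of the Lagrangian formulation of Zhang and Zhao. Its second-moment penalty is different from theirs, since it charges for the effect of $U$ on both treatment and outcome.

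**Theorem 4.**

(i) We have $V_\kappa\le\tau$, and $R_\delta(V_\kappa,\hat P)\le\kappa\delta^2$ for all $\hat P\in\mathcal P_b$ and $\delta>0$.

(ii) Let $\theta:\mathcal P_b\to\mathbb R$ satisfy $\theta\le\tau$. If, for one $\delta>0$, we have $R_\delta(\theta,\hat P)\le\kappa\delta^2$ for all $\hat P\in\mathcal P_b$, then $\theta\le V_\kappa+2\kappa\delta^2$.

Hence $V_\kappa$ is the pointwise largest sensitivity bound on $\mathcal P_b$ whose shortfall is at most $\kappa\delta^2$ for every $\delta$.

The competing bounds in (ii) need not come from any sensitivity model, yet the optimum is an average-case analysis. In convex-analytic terms, $V_\kappa$ is a form of proximal hull of $\tau$ [Rockafellar and Wets, 1998].

**Corollary 3.** For $P\in\mathcal P_b$, let $\Sigma(P)=\mathbb E[e(1-e)\int(p_0^2+p_1^2)\,d\nu]$. Every $\theta\le\tau$ with worst-case shortfall $r=\sup_{\hat P}R_\delta(\theta,\hat P)$ satisfies
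$$\theta(P)-M(P)\le r\,\{1+\Sigma(P)/\delta^2\}.$$
In the other direction, for $\kappa>0$,
$$V_\kappa(P)\ge\tau(P)-\frac{(y_{\max}-y_{\min})^2\,\nu(\mathcal Y)}{2\rho^2\kappa}.$$

For binary outcomes $\Sigma(P)\le1/2$. Improving on Manski's bound by $\gamma$ anywhere then forces a worst-case shortfall of at least $2\gamma\delta^2/(1+2\delta^2)$.

## 5 Discussion

Redesigning a sensitivity analysis cannot make it both informative and tolerant of two black-box nuisance estimates slower than $n^{-1/4}$. Redesign can reduce the constant, as in Theorem 4, or shift the whole burden to the propensity score, as in Proposition 1.

Any further gain must use more than the accuracy of the estimates. Smoothness is one such resource [Robins et al., 2008], and knowledge of the learner is another [Gu et al., 2026]. Our results do not restrict those approaches.

Two questions remain. We do not know whether invariance is needed in Theorem 3. The confidence limit in Theorem 4(i) comes from a separation argument, and we have not given an algorithm for it.

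# Appendices

## A Background: purification and two lemmas

We use the following consequence of Lyapunov's convexity theorem.

**Purification** [Dvoretzky et al., 1951]. Let $P_X$ be atomless. Let $\pi^1,\dots,\pi^k\ge0$ be Borel functions summing to one, and let $g_1,\dots,g_l$ be integrable. Then there is a Borel partition $E_1,\dots,E_k$ of $\mathcal X$ with $\mathbb E[1_{E_i}g_j]=\mathbb E[\pi^ig_j]$ for all $i,j$.

The first lemma says that a given test sees essentially finitely many features of the law.

**Lemma 1.** Fix $P$, $B$, $n$, an event $A$ for $O_{1:n}$, and $\zeta>0$. There are finitely many events $C_j$ for $O$, and $\zeta'>0$, with the following property. If $P',P''\in\mathcal P(P,B)$ and $|P'(C_j)-P''(C_j)|<\zeta'$ for all $j$, then $|P'^n(A)-P''^n(A)|<\zeta$.

*Proof.* Choose a finite disjoint union of measurable rectangles $A'$ with $P^n(A\triangle A')<\zeta/(3B^n)$. Then $P'^n(A\triangle A')<\zeta/3$ throughout $\mathcal P(P,B)$. The probability $P'^n(A')$ is a polynomial in the probabilities of the finitely many sides of the rectangles, so it is uniformly continuous in them. ∎

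The second lemma constructs a binary confounder that nearly attains Manski's bound. Fix $P\in\mathcal P$ and a real number $c_*>M(P)$. Choose real numbers $y_->y_{\min}$ and $y_+<y_{\max}$ with
$$\mathbb E[e_0(y_--\mu_0)+e_1(\mu_1-y_+)]<c_*. \tag{1}$$
Let $\chi_-(y)=\min\{1,(y_--y)_+\}$ and $\chi_+(y)=\min\{1,(y-y_+)_+\}$. For $\eta\in(0,1/4)$, put
$$\sigma(1,y)=1-\eta\{\chi_-(y)+\eta\},\qquad\sigma(0,y)=\eta\{\chi_+(y)+\eta\},$$
$$t(x)=\int\sigma q_x\,d\nu,\qquad q^1=\frac{\sigma q}{t},\qquad q^0=\frac{(1-\sigma)q}{1-t}.$$
Then $q=(1-t)q^0+tq^1$. Since $\eta^2\le\sigma\le1-\eta^2$, both $q^0$ and $q^1$ define laws in $\mathcal P(P,\eta^{-2})$.

The treated outcome density of $q^0$ is $p^-\propto(\chi_-+\eta)p_1$. The control outcome density of $q^1$ is $p^+\propto(\chi_++\eta)p_0$. Let $\mu^-$ and $\mu^+$ be their means. For $v:\mathcal X\to[0,1]$, define the affine functional
$$\Lambda(v)=\mathbb E[(1-v)\,m(q^0_X)+v\,m(q^1_X)].$$

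**Lemma 2.** For all small $\eta$,
$$\Lambda(t)<c_*\qquad\text{and}\qquad\Lambda_*:=\mathbb E[e_0(\mu^--\mu_0)+e_1(\mu_1-\mu^+)]<c_* .$$

*Proof.* The functions $F_-=\int\chi_-p_1\,d\nu$ and $F_+=\int\chi_+p_0\,d\nu$ are positive, and
$$\mu^-\le\frac{F_-y_-+\eta\mu_1}{F_-+\eta},\qquad\mu^+\ge\frac{F_+y_++\eta\mu_0}{F_++\eta}.$$
As $\eta\to0$, the right sides tend to $y_-$ and $y_+$. Also $t\to e$, the treated mean of $q^1$ tends to $\mu_1$, and the control mean of $q^0$ tends to $\mu_0$.

The two right sides and the last two means are dominated by $|y_-|+|y_+|+2\sum_z\mathbb E[|Y|\mid X,Z=z]$, which is integrable by overlap. So the upper limits of $\Lambda(t)$ and $\Lambda_*$ are at most the left side of (1). ∎

## B Proofs of Theorems 1 and 2 and Corollary 1

### B.1 Windows

Apply Lemma 2 with $c_*=\theta(P)$, and fix the resulting $t,q^0,q^1$. Fix $B$ such that $q^0$ and $q^1$ define laws in $\mathcal P(P,B)$. The symbol $\eta$ is now free.

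Let $\mathcal V$ be the set of continuous functions $\mathcal X\to[0,1]$ if $t$ is continuous, and the set of Borel functions $\mathcal X\to[0,1]$ otherwise. For $v\in\mathcal V$, let $P_v\in\mathcal P(P,B)$ have density $q^v=(1-v)q^0+vq^1$. Write $\Theta(v)=\theta(P_v)$, so that $\Theta(t)=\theta(P)$.

Give $\mathcal V$ the weak topology generated by the maps $v\mapsto\mathbb E[vg]$ for integrable $g$. We need three facts.

First, $v\mapsto P_v^n(A)$ is weakly continuous for every $n$ and $A$, by Lemma 1.

Second, for $\eta\le1/3$,
$$|v-u|\le\eta\,u(1-u)\quad\Longrightarrow\quad P_u\text{ is }(3\eta,3\eta)\text{-accurate for }P_v. \tag{2}$$
Indeed, $|q^v-q^u|\le\eta u(1-u)(q^0+q^1)\le\eta q^u$. The propensity scores therefore differ by at most $\eta$. The ratios of the outcome densities lie between $(1-\eta)/(1+\eta)$ and its reciprocal.

Third, direct calculation gives
$$\mu^v_z-(1-v)\mu_z^0-v\mu_z^1=v(1-v)\,\frac{(e_z^1-e_z^0)(\mu_z^1-\mu_z^0)}{e_z^v}.$$
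Here $e_z^v\ge\rho/B$ and the means are square-integrable. By Cauchy–Schwarz, there is a constant $D$ with
$$\Theta(v)\le\tau(P_v)\le\Lambda(v)+D\,\{\mathbb E[v(1-v)]\}^{1/2}. \tag{3}$$

Take functions $a\le b$ in $\mathcal V$, a weakly open set $G$, and an interval $I=[\ell_1,\ell_2]$ of positive length. Put
$$W=\{v\in G:\ a\le v\le b\},\qquad S(v)=\mathbb E[(v-a)(b-v)].$$
We call $(a,b,G,I)$ a **window** if

- (W1) $\Theta(v)\ge\ell_2$ for some $v\in W$;
- (W2) $\beta:=\inf\{S(v):v\in W,\ \Theta(v)\ge\ell_1\}>0$.

An initial window exists. Let $\gamma=\theta(P)-\Lambda(t)>0$, and take
$$a=0,\quad b=1,\quad G=\{v:\Lambda(v)<\Lambda(t)+\gamma/3\},\quad I=[\theta(P)-\gamma/3,\ \theta(P)].$$
Then $t$ gives (W1). If $v\in W$ and $\Theta(v)\ge\ell_1$, then (3) gives $D\,S(v)^{1/2}\ge\gamma/3$, which is (W2).

**Lemma 3.** In every window, some $v\in W$ has $\Theta(v)<\ell_1$.

*Proof.* Take $v_0=a+\omega(b-a)\in W$, with $\omega$ Borel and $0\le\omega\le1$. A basic neighbourhood of $v_0$ inside $G$ is defined by finitely many functions $g_j$. Purification gives a set $E$ with $\mathbb E[(1_E-\omega)(b-a)g_j]=0$ for all $j$.

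The function $v=a+1_E(b-a)$ has the same integrals against the $g_j$ as $v_0$, and $S(v)=0$. In the continuous case, replace $1_E$ by a continuous $[0,1]$-valued function sufficiently close to it in probability. In either case $v\in W$ and $S(v)<\beta$, so $\Theta(v)<\ell_1$. ∎

The next lemma is the main step. It shrinks a window by a factor $\eta$ while its interval shrinks only by a factor of order $\eta^2$.

**Lemma 4.** Given a window and $\eta\in(0,1]$, there are a window $(a',b',G',I')$ and $u\in W'$ such that:

1. $a\le a'\le b'\le b$, $G'\subset G$ and $I'\subset I$;
2. $|I'|\ge\beta^2\eta^2|I|/2$ and $\Theta(u)\ge\max I'$;
3. $a'=u-w$ and $b'=u+w$, where $w=\eta(u-a)(b-u)\le\eta u(1-u)$.

The result is still a window if $G'$ is replaced by a smaller weakly open set containing $u$, or $I'$ by a closed subinterval of positive length.

*Proof.* Let $N=\lceil(\beta\eta)^{-2}\rceil\le2(\beta\eta)^{-2}$. For $i=0,\dots,N$, put
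$$\ell^i=\ell_2-i|I|/N,\qquad S_i=\inf\{S(v):v\in W,\ \Theta(v)\ge\ell^i\}.$$
Then $1/4\ge S_0\ge\dots\ge S_N=\beta$. So $S_i-S_{i+1}\le1/(4N)$ for some $i<N$. Choose $u\in W$ with $\Theta(u)\ge\ell^i$ and $S(u)\le S_i+1/(4N)$.

Define $a',b'$ as in item 3, and put
$$I'=[\ell^{i+1},\ell^i],\qquad G'=\Big\{v\in G:\ |\mathbb E[(v-u)(a+b-2u)]|<\tfrac1{4N}\Big\}.$$
Items 1–3 and (W1) hold by construction.

To prove (W2), let $v\in W'$ with $\Theta(v)\ge\ell^{i+1}$. Then $S(v)\ge S_{i+1}\ge S(u)-1/(2N)$. The identity
$$S(v)=S(u)+\mathbb E[(v-u)(a+b-2u)]-\mathbb E(v-u)^2$$
gives $\mathbb E(v-u)^2\le3/(4N)$. By Jensen's inequality, $\mathbb Ew^2\ge\eta^2S(u)^2\ge\eta^2\beta^2$. Hence
$$\mathbb E[(v-a')(b'-v)]=\mathbb Ew^2-\mathbb E(v-u)^2\ge\eta^2\beta^2/4>0 .$$
The stated replacements keep $u$ as a witness for (W1) and can only increase the infimum in (W2). ∎

### B.2 Proof of Theorem 1

Apply Lemma 4 to the initial window with $\eta=\delta/3$. Put $\hat P=P_u$ and $c=\beta^2|I|/18$, so that $|I'|\ge c\delta^2$. Let $A=\{L\ge\theta(\hat P)-c\delta^2\}$. On $A$ we have $L\ge\min I'$.

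Fix $\zeta>0$. Shrink $G'$ around $u$ so that $|P_v^n(A)-\hat P^n(A)|<\zeta$ on $G'$. Lemma 3 gives $v\in W'$ with $\Theta(v)<\min I'$. By (2), $\hat P$ is $(\delta,\delta)$-accurate for $P_v$. Therefore
$$\hat P^n(A)\le P_v^n(A)+\zeta\le P_v^n\{L>\theta(P_v)\}+\zeta\le\alpha+\zeta .$$
Let $\zeta\to0$. ∎

### B.3 Proof of Theorem 2

We construct nested windows $(a_k,b_k,G_k,I_k)$, starting from the initial window and $n_0=0$. Given window $k-1$, with constant $\beta_{k-1}$, choose $n=n_k>n_{k-1}$ so large that
$$\beta_{k-1}^2\,\delta_n^2\,|I_{k-1}|/18>3k\,r_n .$$
Apply Lemma 4 with $\eta=\delta_n/3$. It gives $a_k$, $b_k$, $G'$, a centre $u_k$, and an interval $I'$ longer than $3kr_n$. Set $\hat P_n=P_{u_k}$.

Cut $I'$ into $k$ equal intervals. For one of them, say $J$, the event
$$A_k=\{T_n(O_{1:n};\hat P_n)\in\operatorname{int}J\}$$
has $P_{u_k}^n$-probability at most $1/k$. Let $I_k$ be the closed middle third of $J$. Every number within $r_n$ of $I_k$ lies in $\operatorname{int}J$. Shrink $G'$ around $u_k$ to a set $G_k$ on which $P_v^n(A_k)\le2/k$. This completes step $k$.

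Since $b_k-a_k\le(b_{k-1}-a_{k-1})/6$, the functions $a_k$ and $b_k$ converge uniformly to some $v^*\in\mathcal V$. The nested intervals $I_k$ have a common point $\ell^*$.

We have $\Theta(u_k)\ge\ell^*$, and Lemma 3 gives $v_k\in W_k$ with $\Theta(v_k)<\ell^*$. Both $P_{u_k}$ and $P_{v_k}$ converge to $P^*=P_{v^*}$ in total variation. By continuity, $\theta(P^*)=\ell^*$.

For $j\ge k$ we have $u_j\in G_k$. Letting $j\to\infty$ gives $P^{*n_k}(A_k)\le2/k$. Since $\theta(P^*)\in I_k$,
$$P^{*n_k}\{|T_{n_k}-\theta(P^*)|\le r_{n_k}\}\le2/k .$$
Finally, $a_k\le v^*\le b_k$, so (2) shows that $\hat P_{n_k}$ is $(\delta_{n_k},\delta_{n_k})$-accurate for $P^*$. For all other $n$, take $\hat P_n=P^*$. ∎

### B.4 Proof of Corollary 1

Take $P$ with $e\equiv1/2$ and standard normal outcomes. Then $\theta(P)>M(P)=-\infty$. The function $t$ is constant, so $\mathcal V$ consists of continuous functions. Every $P_v$ has a continuous propensity score and jointly continuous outcome densities bounded by $B^2$.

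Apply Theorem 2 with $\delta_n/B^2$ in place of $\delta_n$, and with $r_n=\delta_nn^{-1/4}$. Then $r_n=o(\delta_n^2)$ and $\sqrt n\,r_n\to\infty$. ∎

## C Proof of Theorem 3

Replacing $\varepsilon$ by $\min(\delta,\varepsilon)$, we may assume $\varepsilon\le\delta$.

### C.1 Merging strata

Up to null sets, an atomless standard probability space is isomorphic to its product with $[0,1]$. We therefore identify $X$ with $(X',\xi)\sim P_X\otimes\mathrm{Unif}[0,1]$. Let $\tilde P$ have conditional density $q_{X'}$. By invariance, $\theta(\tilde P)=\theta(P)$.

A *stratification* $f=(f^i)$ is a finite list of positive functions $f^i_x(z,y)$ whose masses $\pi^i(x)=\int f^i_x\,d\nu$ sum to one. Divide $[0,1]$ into consecutive intervals of lengths $\pi^i(X')$. Let $P_f$ have conditional density $f^i_{X'}/\pi^i(X')$ when $\xi$ is in the $i$th interval.

Suppose $P_f\in\mathcal P(\tilde P,B)$. Let $\bar f$ be obtained by adding together some disjoint pairs of adjacent strata. Then $P_{\bar f}\in\mathcal P(\tilde P,B)$.

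Cut the interval of each merged pair into $k$ equal parts, and share each part between the two original strata in proportion to their masses. Call the resulting law $P_{f,k}$. It lies in $\mathcal P(\tilde P,B)$, and invariance gives
$$\theta(P_{f,k})=\theta(P_f). \tag{4}$$

Fix $(x',z,y)$. As functions of $\xi$, the densities of $P_{f,k}$ are bounded by $Bq_{x'}(z,y)$. They have the same integral as the density of $P_{\bar f}$ over each part, and the parts have length at most $1/k$. They therefore converge weakly to that density. By dominated convergence, $P_{f,k}(C)\to P_{\bar f}(C)$ for every event $C$. Lemma 1 now gives
$$P_{f,k}^n(A)\to P_{\bar f}^n(A)\qquad\text{for every $n$ and $A$.} \tag{5}$$

### C.2 A chain of strata

Use Lemma 2 to fix $p^\pm$ with $\gamma:=\theta(P)-\Lambda_*>0$. Fix $K>1$ such that $p^-/p_1$ and $p^+/p_0$ lie in $[K^{-1},K]$. For $s\in[0,3]$, put
$$p_{1,s}=p_1+(1-s)_+(p^--p_1),\qquad p_{0,s}=p_0+(s-2)_+(p^+-p_0).$$
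The treated outcome law varies only for $s<1$, and the control outcome law only for $s>2$.

For $\zeta\in(0,1)$, define probability densities $\varphi,\varphi_0,\varphi_1$ on $[0,3]$. Each equals $\zeta/3$ plus $1-\zeta$ times a symmetric triangular density. The triangles are supported on $[1,2]$, $[0,\zeta]$ and $[3-\zeta,3]$, respectively. Let $C_1$ bound these three densities and their Lipschitz constants.

Let $H$ be an integer with $h=1/H\le\zeta$. Two positive probability vectors $w_0,w_1$ on $\{1,\dots,3H\}$ define the stratification
$$f^i_x(z,y)=e_z(x)\,w^i_z\,p_{z,ih}(y\mid x).$$
We shall move along the weights
$$w_z^i(\lambda)=\int_{(i-1)h}^{ih}\{(1-\lambda)\varphi+\lambda\varphi_z\}\,ds,\qquad0\le\lambda\le1 .$$

At $\lambda=0$ we have $w_0=w_1$. The resulting law lies in $\mathcal P(\tilde P,K)$ and is within total variation $\zeta$ of $\tilde P$. Since $K$ does not depend on $\zeta$ or $H$, continuity shows that its $\theta$-value is at least $\theta(P)-\gamma/3$ for small $\zeta$, uniformly in $H$.

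Now consider $\lambda=1$. Let $m_s$ be the mean of $p_{1,s}$ minus the mean of $p_{0,s}$. The value of $\tau$ is
$$\mathbb E\sum_i\{e_0w_0^i(1)+e_1w_1^i(1)\}\,m_{ih}.$$
We have $m_0=\mu^--\mu_0$ and $m_3=\mu_1-\mu^+$. The map $s\mapsto m_s$ is Lipschitz with the integrable constant $D'=|\mu^--\mu_1|+|\mu^+-\mu_0|$. The mean of $ih$ under $w_0(1)$ is at most $5\zeta$, and so is the mean of $3-ih$ under $w_1(1)$. Thus $\tau\le\Lambda_*+5\zeta\,\mathbb ED'$.

Fix $\zeta$ small enough for the bound at $\lambda=0$ and for $5\zeta\,\mathbb ED'\le\gamma/3$. Since $\theta\le\tau$,
$$\text{$\theta$ falls by at least $\gamma/3$ between $\lambda=0$ and $\lambda=1$.} \tag{6}$$

### C.3 Moving the weights

Put
$$c_0=\min\Big\{\frac{\zeta}{3C_1+6},\ \frac1{K^2}\Big\},\qquad H=\Big\lceil\frac1{c_0\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac H{c_0\delta}\Big\rceil\le\frac4{c_0^2\delta\varepsilon}.$$
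To pass from $\lambda$ to $\lambda+1/N$, transfer the signed amount
$$J_z^i=\frac1N\int_0^{ih}(\varphi-\varphi_z)\,ds$$
from $w_z^i$ to $w_z^{i+1}$, for $i=1,\dots,3H-1$. Do this first for all odd $i$, and then for all even $i$. Repeating $N$ times gives stratifications $f_0,\dots,f_{2N}$.

We have $J_0^i=0$ for $i\ge2H$ and $J_1^i=0$ for $i\le H$. Hence weight in arm $z$ moves only between strata with the same outcome density in arm $z$. Each transfer therefore preserves $f^i+f^{i+1}$. It follows that $f_{j-1}$ and $f_j$ have a common merged stratification $\bar f_j$.

We next check boundedness and accuracy. Since $|J_z^i|\le1/N\le c_0\delta h$, all weights that occur satisfy
$$\zeta h/6\le w^i_z\le(C_1+1)h,\qquad|w_z^{i+1}-w_z^i|\le C_1h^2+2/N\le(C_1+2)c_0\delta h .$$
The last inequality uses $h\le c_0\varepsilon\le c_0\delta$. All the laws thus lie in $\mathcal P(\tilde P,B)$ with $B=6(C_1+1)K/\zeta$.

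The logit of the propensity score in stratum $i$ is $\operatorname{logit}e+\log w_1^i-\log w_0^i$. The inverse logit is $1/4$-Lipschitz, so adjacent propensity scores differ by at most $3(C_1+2)c_0\delta/\zeta\le\delta$. The ratio of adjacent outcome densities, in either order, is within $K^2h\le\varepsilon$ of one.

The propensity score and outcome densities of a merged pair are convex combinations of those of its members. Hence $P_{\bar f_j}$ is $(\delta,\varepsilon)$-accurate for every $P_{f,k}$ formed from $\bar f_j$ and $f\in\{f_{j-1},f_j\}$.

By (6) and the triangle inequality, there are $j$ and $f\in\{f_{j-1},f_j\}$ with
$$|\theta(P_f)-\theta(P_{\bar f_j})|\ge\gamma/(12N).$$
Put $\hat P=P_{\bar f_j}$ and $\Delta=\gamma/(24N)\ge\gamma c_0^2\delta\varepsilon/96$. Let $A=\{|T_n-\theta(\hat P)|<\Delta\}$.

If $\hat P^n(A)\le1/2$, take $P'=\hat P$. Otherwise (5) gives $P_{f,k}^n(A)>1/2$ for large $k$, and (4) gives $|T_n-\theta(P_{f,k})|>\Delta$ on $A$. Take $P'=P_{f,k}$. This proves the theorem with $c=\gamma c_0^2/96$. ∎

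## D Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* We have
$$\tau-2\,\mathbb E[(2Z-1)Y]=\sum_z\mathbb E[(1-2e)\mu_z],\qquad(1-2e)\mu_z\ge-\frac\lambda2e_z\mu_z^2-\frac{(1-2e)^2}{2\lambda e_z}.$$
Since $\sum_z\mathbb E[e_z\mu_z^2]\le\mathbb EY^2$, it follows that $\theta_\lambda\le\tau$.

Positivity of the outcome densities gives $\tau>M$. At a law with $e\equiv1/2$, we have $\theta_\lambda=\tau-\lambda\mathbb EY^2/2$, which exceeds $M$ for small $\lambda$. Invariance is immediate, and continuity follows by dominated convergence.

Estimate $\tau$ by the sample mean of
$$\hat\mu_1-\hat\mu_0+\frac{Z(Y-\hat\mu_1)}{\hat e_1}-\frac{(1-Z)(Y-\hat\mu_0)}{\hat e_0}.$$
Its absolute bias is at most $\sum_z\mathbb E|(e_z/\hat e_z-1)(\mu_z-\hat\mu_z)|$. This is $O(\delta\varepsilon)$, because $|\mu_z-\hat\mu_z|\le\varepsilon\,\mathbb E[|Y|\mid X,Z=z]$.

Estimate $\theta_\lambda$ by the sample mean of
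$$2(2Z-1)Y-\frac\lambda2Y^2-\frac{g(\hat e)+g'(\hat e)(Z-\hat e)}{2\lambda}.$$
Its bias is $O(\delta^2)$ by Taylor's theorem on $[\rho/B,1-\rho/B]$. Both summands have uniformly bounded variance. ∎

*Proof of Corollary 2.* Sufficiency follows from Proposition 1, using $\theta_\lambda$ if $a\ge1/4$ and $\tau$ if $a+b\ge1/2$.

For necessity, note that an informative bound exceeds $M$ at some law with a finite fourth moment. If $\mathcal Y$ is bounded, every law has one. If $\mathcal Y$ is unbounded, the bound exceeds $M$ at every law. Theorem 3 then forces $a+\max(a,b)\ge1/2$, which is the stated condition. ∎

## E Proofs of Theorem 4 and Corollary 3

### E.1 Proof of Theorem 4(i)

A constant $U$ gives $V_\kappa\le\tau$. View $q$ as an element of the $L^2$ space of functions of $(x,z,y)$. Then
$$V_\kappa^\circ(P)+\kappa\|q\|^2=\inf_U\ \mathbb E\sum_i\pi^i\{m(q^i_X)+\kappa|q_X^i|^2\}.$$
The right side is convex on $\mathcal P_b$, because decompositions of two laws combine into a decomposition of their mixture. It is also bounded below.

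Extend it by $+\infty$ outside $\mathcal P_b$. Its lower semicontinuous hull is a proper convex function equal to $V_\kappa+\kappa\|q\|^2$ on $\mathcal P_b$. By the Hahn–Banach theorem, this hull is the supremum of its continuous affine minorants. So for every $\zeta>0$ there is a square-integrable $\phi$ with
$$\mathbb E_P\phi\le V_\kappa(P)+\kappa\|q\|^2\quad(P\in\mathcal P_b),\qquad\mathbb E_{\hat P}\phi\ge V_\kappa(\hat P)+\kappa\|\hat q\|^2-\zeta .$$
Put $\psi=\phi-2\kappa\hat q+\kappa\|\hat q\|^2$. Then
$$\mathbb E_P\psi\le V_\kappa(P)+\kappa\|P-\hat P\|^2,\qquad\mathbb E_{\hat P}\psi\ge V_\kappa(\hat P)-\zeta .$$

On the ball $\|P-\hat P\|\le\delta$ we have $\|q\|\le\|\hat q\|+\delta$. By Cauchy–Schwarz, $\psi$ has a bounded truncation $\bar\psi$ whose mean is within $\zeta$ of that of $\psi$ throughout the ball. By Chebyshev's inequality, for large $n$ the sample mean of $\bar\psi$ is within $\zeta$ of its expectation with probability at least $1-\alpha$, under every $P$.

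On that event, the statistic
$$L=\frac1n\sum_{j=1}^n\bar\psi(O_j)-\kappa\delta^2-2\zeta$$
is at most $V_\kappa(P)$ for $P$ in the ball. Under $\hat P$, it is at least $V_\kappa(\hat P)-\kappa\delta^2-5\zeta$ on the same event. Let $\zeta\to0$. ∎

### E.2 Proof of Theorem 4(ii)

Fix $r>\kappa\delta^2$. For each $\hat P\in\mathcal P_b$, take $n$ and $L$ from Definition 2, and let $A(\hat P)=\{L\ge\theta(\hat P)-r\}$. Then $\hat P^n(A(\hat P))\ge1/2$, and validity of $L$ gives
$$\|P'-\hat P\|\le\delta\ \text{ and }\ P'^n(A(\hat P))>\alpha\quad\Longrightarrow\quad\theta(P')\ge\theta(\hat P)-r. \tag{7}$$

Let $U$ be a confounder for $P$, and put $N=\max\{1,\lceil\varsigma(U)/\delta^2\rceil\}$. Since $P_X$ is atomless, we can partition $\mathcal X$ into sets $\mathcal X_1,\dots,\mathcal X_N$, each contributing $\varsigma(U)/N\le\delta^2$ to $\varsigma(U)$.

Start from $P_0=P$. Obtain $P_j$ from $P_{j-1}$ by replacing $q_x$ on $\mathcal X_j$ with $q_x^{i(x)}$, for a Borel labelling $i(x)$ to be chosen. All laws obtainable in this way lie in one set $\mathcal P(P,B)\subset\mathcal P_b$.

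Apply Lemma 1 to $A(P_{j-1})$ with $\zeta=1/2-\alpha$, obtaining events $C_l$. By purification, choose the labelling so that
$$\mathbb E[1_{\mathcal X_j}\,g(X,i(X))]=\mathbb E\Big[1_{\mathcal X_j}\sum_i\pi^i(X)\,g(X,i)\Big]$$
for each of the finitely many functions
$$g(x,i)=|q_x^i-q_x|^2,\qquad g(x,i)=m(q^i_x),\qquad g(x,i)=\int1_{C_l}(x,\cdot)\,q_x^i\,d\nu .$$

The first choice gives $\|P_j-P_{j-1}\|\le\delta$. The third gives $P_j(C_l)=P_{j-1}(C_l)$. By Lemma 1 and (7), $\theta(P_j)\ge\theta(P_{j-1})-r$. The second choice gives $\tau(P_N)=\tau^U$. Therefore
$$\theta(P)\le\theta(P_N)+Nr\le\tau^U+r\{1+\varsigma(U)/\delta^2\}. \tag{8}$$
Let $r\downarrow\kappa\delta^2$ and take the infimum over $U$. This gives $\theta\le V^\circ_\kappa+\kappa\delta^2$ on $\mathcal P_b$.

Finally, choose $P'_k\to P$ in $\|\cdot\|$ with $V^\circ_\kappa(P'_k)\to V_\kappa(P)$. The convergence also holds in total variation. For any $r>\kappa\delta^2$ and all large $k$, (7) therefore gives
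$$\theta(P)\le\theta(P'_k)+r\le V^\circ_\kappa(P'_k)+\kappa\delta^2+r.$$
Let $k\to\infty$ and then $r\downarrow\kappa\delta^2$. ∎

### E.3 Proof of Corollary 3

Fix $c_*>M(P)$ and use the binary confounder of Appendix A. For small $\eta$, it has $\tau^U=\Lambda(t)<c_*$. As $\eta\to0$, we have, uniformly,
$$t\to e,\qquad q^1\to1_{\{z=1\}}p_1,\qquad q^0\to1_{\{z=0\}}p_0 .$$
Hence $\varsigma(U)=\mathbb E[t(1-t)|q_X^1-q_X^0|^2]\to\Sigma(P)$. Inequality (8) holds for every number exceeding the worst-case shortfall, and hence for the shortfall itself. Letting $\eta\to0$ and $c_*\downarrow M(P)$ proves the first claim.

For the second claim, let $q'$ be any conditional density, with arm means $\mu'_z$. For each fixed $z$,
$$e_z(\mu_z-\mu_z')=\int(y-\mu_z')\{q_x(z,y)-q'_x(z,y)\}\,d\nu(y).$$
Thus $|m(q'_x)-m(q_x)|\le C|q'_x-q_x|$, where $C=(y_{\max}-y_{\min})\{2\nu(\mathcal Y)\}^{1/2}/\rho$.

If $U$ is a confounder for $P'$, it follows that
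$$\tau^U+\kappa\varsigma(U)\ge\tau(P)-C\|P'-P\|-C\varsigma(U)^{1/2}+\kappa\varsigma(U)\ge\tau(P)-C\|P'-P\|-\frac{C^2}{4\kappa}.$$
Take the infimum over $U$ and let $P'\to P$. ∎
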